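# Limits of Bayesian Hedging under Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how far the General Hedging algorithm $\mathcal G$ of Korotin, V'yugin and Burnaev can be improved by changing its prior on sequences of experts. We prove that for every prior, every learning rate and every sequence of delays, the regret against sequences with $K$ switches is $\Omega(\sqrt{KT\ln(eT/K)})$, even with two experts. So, with bounded delays, the whole family misses the minimax rate $\sqrt{KT}$, and Fixed Share is its best member up to a constant. Long delays change this picture. We show that the logarithm multiplies the delay in every version of Delayed Fixed Share, and we construct priors for which it does not. For a fixed pool and a constant delay, these priors make $\mathcal G$ minimax optimal once the delay exceeds a power of $\ln(eT/K)$.

## 1. Introduction

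Our setting is **Decision-Theoretic Online Learning** [2]. In each of $T$ steps, a **master algorithm** distributes a unit weight over $N$ experts whose losses are chosen by an adversary. Its **tracking regret** is its excess loss over the best sequence of experts with at most $K$ switches. Under **delayed feedback**, the losses of step $t$ become known only after step $t+D_t$.

The classical tracking method is **Fixed Share** [3]. Vovk [4] observed that it is exponential weighting of sequences of experts under a Markov prior, and Koolen and de Rooij [5] described many other methods by hidden Markov priors. For the mixloss, Fixed Share has optimal adaptive regret [6].

For linear losses, the bound of Fixed Share is not the best known. **Projected gradient descent** [7] has tracking regret $O(\sqrt{KT})$ with two experts, and Pasteris et al. [8] obtain $O(\sqrt{KT\ln N})$. Neither bound contains $\ln T$.

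**Replication** [9, 10] turns the latter bound into $O(\sqrt{KT(D+1)\ln N})$ for a constant delay $D$. For arbitrary delays, Qiu et al. [11] bound the dynamic regret in terms of $T+\sum_tD_t$, up to logarithmic factors.

Korotin, V'yugin and Burnaev [1] extended the Bayesian approach to delayed feedback. Their **General Hedging algorithm** $\mathcal G$ takes any prior on sequences of experts and plays the posterior of the current expert. The family is large: it contains restarts, hidden Markov priors and mixtures over switching rates. For a constant delay it even contains replicated Fixed Share, which corresponds to a product prior.

**In this work** we study the best regret available within this family. The closest lower bounds we know are those of Gravin, Peres and Sivan [12]. They concern the static regret of Hedge under various schedules of learning rates, where the weights are explicit functions of the cumulative losses. An arbitrary prior on $N^T$ sequences offers no such formula. We know of no earlier result that separates all such priors from the minimax rate.

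**We make three contributions.** Put $\Lambda=\ln(eT/K)$.

1. Every member of the family has regret $\Omega(\sqrt{KT\Lambda})$ (Theorem 1).
2. Every tuning of Delayed Fixed Share pays for the product of the delay and the logarithm (Theorem 2).
3. Other priors avoid this product (Theorems 3 and 4). With two experts they attain the minimax order for $D\ge\Lambda^2$, while no prior does so for $D=o(\Lambda)$.

**The rest of the article has the following plan.**

Section 2 fixes the game and the notation. Section 3 recalls the algorithm and states the main theorem.

Section 4 treats three examples of priors. Section 5 contains the proofs, and Section 6 compares the bounds.

Appendix A collects the auxiliary facts.

## 2. Preliminaries

The pool is $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. At step $t$ the algorithm chooses a probability vector $\boldsymbol w_t$ and suffers the loss $\langle\boldsymbol w_t,\boldsymbol l_t\rangle$, where $\boldsymbol l_t\in[0,1]^N$. It may use the losses of the steps in
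$$\mathcal D_{t-1}=\{\tau:\tau+D_\tau\le t-1\}.$$
We allow $t+D_t>T$, since truncating such a delay changes no decision.

Let $H_T$ be the total loss of the algorithm, and let $L_T^{N_T}=\sum_tl_t^{n_t}$ be that of a sequence $N_T=(n_1,\dots,n_T)$. For $1\le K\le T$, the **worst-case tracking regret** is
$$R_K=\sup_{\boldsymbol l_1,\dots,\boldsymbol l_T}\ \max_{N_T\text{ with at most }K\text{ switches}}\big(H_T-L_T^{N_T}\big).$$
Note that $1\le\Lambda\le T/K$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3. Limits of the General Hedging Algorithm

### 3.1. Probabilistic Framework

Fix a distribution $p$ on $\mathcal N^T$ and a learning rate $\eta>0$. The **posterior given a set of steps** $O$ is proportional to
$$p(N_T)\exp\Big(-\eta\sum_{\tau\in O}l_\tau^{n_\tau}\Big).$$
The algorithm $\mathcal G(p,\eta)$ plays the law of $n_t$ under the posterior given $\mathcal D_{t-1}$. Theorem 1 of [1] states that
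$$H_T\le-\frac1\eta\ln\mathbb E_p\,e^{-\eta L_T^{N_T}}+\frac{\eta T}8+\frac\eta4\sum_tD_t.\tag{1}$$

### 3.2. Limits of Performance

**Theorem 1 (Regret lower bound for every prior).** *For all $N\ge2$, all $1\le K\le T$, every sequence of delays, every prior $p$ and every $\eta>0$, the algorithm $\mathcal G(p,\eta)$ satisfies*
$$R_K\ge c\sqrt{KT\ln(eT/K)}.$$

The proof is in Subsection 5.1. The theorem concerns the actual regret, not the right-hand side of (1). Both $p$ and $\eta$ may depend on $N$, $T$, $K$ and all the delays.

One cannot prove it using only the usual loss vectors $(0,1)$ and $(1,0)$. Indeed, take any non-delayed algorithm with positive weights. Let $p(n_t\mid n_1,\dots,n_{t-1})$ be its weights after the winners $n_1,\dots,n_{t-1}$. On such losses, $\mathcal G(p,\eta)$ tends to that algorithm as $\eta\to\infty$.

## 4. Examples

### 4.1. Delayed Fixed Share

Here $n_1\sim p_0$. At each step $t\ge2$ the expert is **redrawn** from $p_0$ with probability $\alpha_t$ and is kept otherwise. With uniform $p_0$, $\alpha_t=K/(2T)$ and a tuned $\eta$, inequality (1) gives
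$$R_K\le C\sqrt{K\Big(T+\sum_tD_t\Big)(\Lambda+\ln N)}.\tag{2}$$
Thus Theorem 1 is tight whenever the average delay is bounded and $\ln N=O(\Lambda)$. For longer delays, the product in (2) is a property of the algorithm itself.

**Theorem 2 (Regret lower bound for Delayed Fixed Share).** *Let $D_t\equiv D$, $B=D+1$ and $KB\le T$. For all $p_0$, $(\alpha_t)$ and $\eta$,*
$$R_K\ge c\sqrt{KTB\ln\frac{eT}{KB}}.$$

### 4.2. The Ladder Prior

The effect of a missing observation on the current decision is a posterior covariance. We therefore want a hidden state whose posterior variance is small on all data. Hidden mixing weights appear in [5], and the prior variance acts as a factor of the learning rate in [13]. Our task is to keep this variance small while the hidden state is allowed to switch.

#### 4.2.1. Algorithm

Let $N=2$. Fix an integer $1\le M\le\Lambda$ and put $\beta=(K/T)e^{-2M}$. Define $\kappa(0)=1$, $\kappa(\pm1)=\beta$, and $\kappa=0$ elsewhere.

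The hidden state $k_t$ is a Markov chain on $\{-M,\dots,M\}$ with
$$P(k_1=k)\propto e^{-k^2},\qquad P(k\to k')=\frac{\kappa(k'-k)\,e^{k^2-k'^2}}{Z(k)},$$
where $Z(k)$ normalizes the row. Given this chain, the experts $n_t$ are independent, and $n_t=1$ with probability $(1+k_t/M)/2$.

As in [1], the weights are computed by rerunning the forward recursion from the earliest newly revealed step. This takes $O(M(T+\sum_tD_t))$ operations in total.

#### 4.2.2. Regret Bound

**Theorem 3.** *Let $N=2$. Given $T$, $K$ and $\overline D\ge0$, one can choose $M$ and $\eta$ so that, for all delays with $\sum_tD_t\le T\overline D$, the ladder prior satisfies*
$$R_K\le14\sqrt{KT\Big(\overline D+\Lambda\sqrt{1+\overline D}\Big)}.$$

### 4.3. The Committee Prior

#### 4.3.1. Algorithm

For a general $N$, put
$$r=\lceil\Lambda\rceil,\quad M=Nr,\quad S=\lceil T/K\rceil,\quad\delta=\frac1{4\sqrt r},\quad\beta=\frac{\delta}{2NMS(N+1)^r}.$$
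The hidden state is a **committee** $s\in\mathcal N^M$. Let $k^n(s)$ count its members equal to $n$, and let $d$ be the Hamming distance. Define
$$h(s)=\prod_n\big((k^n(s)+r)!\big)^{-r}.$$

Split the game into at most $K$ independent epochs of length at most $S$. Each epoch starts from the law proportional to $h$. The chain moves from $s$ to $s'\ne s$ with probability $\beta^{d(s,s')}h(s')/h(s)$ and stays at $s$ otherwise. Since
$$h(s')/h(s)\le(N+1)^{r\,d(s,s')},\tag{3}$$
the total probability of a move is at most $(1+\frac{\delta}{2MS})^M-1\le\delta/S$.

At each step, $n_t$ is an independently chosen uniform member of $s_t$. We do not claim that this prior is efficient for large $N$.

#### 4.3.2. Regret Bound

**Theorem 4.** *Given $N$, $T$, $K$ and $\overline D\ge0$, one can choose $\eta$ so that, for all delays with $\sum_tD_t\le T\overline D$, the committee prior satisfies*
$$R_K\le C\sqrt{KT\overline D\ln N}+C\,(N\ln N)\,\Lambda^{9/4}\sqrt{KT}.$$

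## 5. Proofs of Performance Bounds

### 5.1. Bound for an Arbitrary Prior

Give expert 1 the loss $(1-g_t)/2$ and all other experts the loss $(1+g_t)/2$, where $g_t\in[-1,1]$. Put $x_t=1$ if $n_t=1$ and $x_t=-1$ otherwise, and let $\gamma=\eta/2$. The posterior of $x$ given $O$ is proportional to $p(x)\exp(\gamma\sum_{\tau\in O}g_\tau x_\tau)$.

Let $a_t$ be the posterior mean of $x_t$ given $\mathcal D_{t-1}$. Then
$$2R_K\ge\rho_K:=\max_{g,u}\sum_tg_t(u_t-a_t),$$
where $u\in\{\pm1\}^T$ has at most $K$ switches. We also use $\rho_0\le\rho_1$. Averaging over the two constant sequences $u$ gives $-\sum_ta_tg_t\le\rho_0$ for every $g$.

We use four simple observations.

- **Perturbation.** If the exponent of the posterior changes by at most $s$ in absolute value, every posterior probability changes by a factor in $[e^{-2s},e^{2s}]$.
- **Deletion.** Setting $g_t=0$ on some steps leaves an instance of $\mathcal G$ on the other steps, with the marginal prior and with no larger delays.
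- **Scaling.** For $0<s\le1$, playing $sg$ shows that $\rho_K(p,\gamma)\ge s\,\rho_K(p,s\gamma)$.
- **Concatenation.** Suppose that all delays are at most $D$ and $K(S+D)\le T$. Take $\lceil K/2\rceil$ windows of length $S$, each followed by $D$ steps with $g_t=0$. In each window the algorithm is an instance of $\mathcal G$ whose prior is the posterior given the earlier windows. One switch inside each window and one between consecutive windows make at most $K$ switches. Hence a bound $\rho_1\ge\rho^*$ for all these instances gives $\rho_K\ge K\rho^*/2$.

**Step 1. A switch costs a logarithm divided by the learning rate**

**Lemma 1.** *For every prior and all delays, $8\gamma\rho_1\ge\ln\frac{T}{2\rho_1}$.*

*Proof.* The first step alone shows that $\rho_1\ge1$. We may assume that $\rho_1\le T/2$. Put $k=\lceil\rho_1\rceil\le2\rho_1$.

On the sequence $g\equiv1$ we have $\sum_t(1-a_t)\le\rho_1$. There are at least $T/(2k)$ disjoint intervals of length $k$, so one of them, $I$, satisfies $\sum_{t\in I}(1-a_t)\le2k\rho_1/T$.

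Change $g$ to $-1$ on $I$ and to $0$ after $I$. By perturbation, the new decisions satisfy $1-a_t'\le e^{4\gamma k}(1-a_t)$ on $I$. Compare with the sequence that switches from $1$ to $-1$ at the start of $I$. The regret before $I$ is nonnegative, so
$$k\ge\rho_1\ge\sum_{t\in I}(1+a_t')\ge2k\big(1-e^{4\gamma k}\rho_1/T\big).$$
Therefore $e^{8\gamma\rho_1}\ge e^{4\gamma k}\ge T/(2\rho_1)$. ∎

**Step 2. No prior can imitate a smaller learning rate**

This is the central step. We construct noise on which the algorithm is mostly undecided, and two small shifts of it on which the algorithm must commit. Convexity of the log-partition function makes these requirements incompatible unless the regret is large.

**Lemma 2.** *If all delays are at most $D$ and $\gamma(D+1)\le1/6$, then $\rho_0\ge\gamma T/20000$ for every prior.*

*Proof.* Let $m_t$ be the posterior mean of $x_t$ given all the steps before $t$. The function
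$$F(g)=\frac1\gamma\ln\mathbb E_p\,e^{\gamma\langle g,x\rangle}$$
is convex. It telescopes as $F(g)=\gamma^{-1}\sum_t\varphi_t(\gamma g_t)$, where $\varphi_t(s)=\ln(\cosh s+m_t\sinh s)$.

We have $\varphi_t(0)=0$, $\varphi_t'(0)=m_t$ and $\varphi_t''(s)=(1-\mu)(1+\mu)$, where $\mu$ is the mean of $x_t$ after the further tilt $e^{sx_t}$. For $|s|\le\gamma$, the exponents defining $\mu$ and $a_t$ differ by at most $\gamma(D+1)$. So $\varphi_t''(s)$ is within a factor $e^{2/3}<2$ of $1-a_t^2$. Taylor's formula gives
$$F(g)=\sum_tm_tg_t+\frac\gamma2\sum_t\xi_t\,g_t^2(1-a_t^2),\qquad\xi_t\in[\tfrac12,2].\tag{4}$$

Put $b=\gamma/192$, and let $\varepsilon_t$ be independent uniform signs. Define three sequences recursively by
$$g_t^0=\varepsilon_t/2-b\,a_t^0,\qquad g_t^\pm=g_t^0\pm2b,$$
where $a^0$ and $a^\pm$ denote the decisions on $g^0$ and $g^\pm$. All three sequences lie in $[-1,1]^T$, and $|g_t^0|\ge5/12$. In each run, $a_t$ and $m_t$ are determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$. Given these signs, $g_t^0$ has mean $-ba_t^0$, and $\pm g_t^\pm$ has mean in $[b,3b]$.

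Take expectations in $-\sum_ta_t^0g_t^0\le\rho_0$ and in $\sum_tg_t^\pm(\pm1-a_t^\pm)\le\rho_0$. This gives
$$\sum_t\mathbb E(a_t^0)^2\le\frac{\rho_0}b,\qquad\sum_t\mathbb E(1\mp a_t^\pm)\le\frac{\rho_0}b.$$
Substitute these bounds into (4), using $1-a^2\le2(1\mp a)$:
$$\mathbb EF(g^0)\ge-bT+\frac\gamma{24}\Big(T-\frac{\rho_0}b\Big),\qquad\mathbb EF(g^\pm)\le3bT+\frac{2\gamma\rho_0}b.$$
By convexity, $2F(g^0)\le F(g^+)+F(g^-)$. Hence
$$\frac{\gamma T}{24}\le4bT+\frac{49}{24}\cdot\frac{\gamma\rho_0}b=\frac{\gamma T}{48}+392\rho_0,$$
which proves the lemma. ∎

**Step 3. A large learning rate hides the magnitudes of recent losses**

**Lemma 3.** *Suppose there are no delays. Let $k\ge2$ be an integer with $T\ge k^3$ and $\gamma\ge10k$. Then $\rho_0\ge k^2/64$ for every prior.*

*Proof.* We choose $g$ in blocks of $k$ steps. Let $\Gamma$ be the sum of the $g_t$ chosen so far, and consider the potential
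$$\Phi=\frac{\Gamma^2}{2k^2}-\sum a_tg_t.$$
We stop after $k^2$ blocks, or earlier if a block ends with $|\Gamma|>k^2/2$. All later $g_t$ are zero.

Consider one block, with its steps renumbered $1,\dots,k$. At its start, put $\mu=\Gamma/k^2\in[-\frac12,\frac12]$ and let $P$ be the current posterior. Define recursively
$$y_i=\mathbb E_P[x_i\mid x_1=z_1,\dots,x_{i-1}=z_{i-1}],\qquad z_i=\operatorname{sign}(\mu-y_i),$$
with $\operatorname{sign}0=1$. End the recursion at the first index $j$ with $|y_j|>3/4$, or at $j=k$ if there is none. Every conditioning event used has probability at least $8^{-k}$.

Let $\sigma=\operatorname{sign}\sum_{i\le j}z_i$. Play $g_i=(3z_i+\sigma)/4$ for $i\le j$ and zero in the rest of the block.

For $i\le j$ we have $z_ig_i\ge1/2$. So at step $i\le j$, the prefix $(z_1,\dots,z_{i-1})$ has at least $e^\gamma$ times the likelihood of any other prefix. The other prefixes have total posterior probability at most $8^ke^{-\gamma}$, and therefore
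$$|a_i-y_i|\le2\cdot8^ke^{-\gamma}\le\frac1{64k}.$$
With $\Delta=\sum_ig_i$, the increase of $\Phi$ over the block is
$$\frac{\Delta^2}{2k^2}+\sum_{i\le j}(\mu-a_i)g_i\ \ge\ \frac{\Delta^2}{2k^2}+\frac12\sum_{i\le j}|\mu-y_i|-\frac1{64}.$$
If $|y_j|>3/4$, the middle term on the right is at least $1/8$. Otherwise $j=k$ and $|\Delta|\ge k/4$, so the first term is at least $1/32$. In both cases $\Phi$ grows by at least $1/64$.

At the end, $|\Gamma|\le k^2/2+k\le k^2$. Hence
$$\rho_0\ge|\Gamma|-\sum_ta_tg_t=\Phi+|\Gamma|-\frac{\Gamma^2}{2k^2}\ge\Phi+\frac{|\Gamma|}2.$$
Under either stopping condition, this is at least $k^2/64$. ∎

**Step 4. Long delays**

The next lemma is a variant of the standard block construction [9, 14].

**Lemma 4.** *Let $B\ge1$ be an integer with $KB\le T$. If at least $T/2$ steps have $D_t\ge B-1$, then every algorithm has $\rho_K\ge\sqrt{KTB}/4$.*

*Proof.* Call these steps long. Cut the game into $\lceil T/B\rceil$ blocks of at most $B$ consecutive steps. Let block $j$ contain $v_j$ long steps. Set $g_t=\varepsilon_j$ on them, with independent uniform signs $\varepsilon_j$, and set $g_t=0$ elsewhere. The decisions in block $j$ are independent of $\varepsilon_j$, so $\mathbb E\sum_ta_tg_t=0$.

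Form at most $K$ groups of at most $2T/(KB)$ consecutive blocks, and let $u$ be the better constant on each group. By the Khintchine and Cauchy–Schwarz inequalities, a group contributes
$$\mathbb E\Big|\sum v_j\varepsilon_j\Big|\ge\frac12\sqrt{KB/T}\sum v_j.$$
Summing over the groups proves the lemma. ∎

**Step 5. Proof of Theorem 1**

First take a game of length $S$ with delays at most $D$, where $D+1\le2\ln S$. We claim that, for $S$ above an absolute constant,
$$\rho_1\ge c\sqrt{S\ln S}.\tag{5}$$
We may assume that $\rho_1\le\sqrt{S\ln S}$. There are three cases.

- If $\gamma\ge10S^{1/3}$, keep only every $(D+1)$-th step. This removes the delays. Lemma 3 with $k=\lfloor(S/(D+1))^{1/3}\rfloor$ gives $\rho_1\ge c(S/\ln S)^{2/3}$, contrary to the assumption.
- If $\frac1{6(D+1)}<\gamma<10S^{1/3}$, scale by $s=\frac1{6\gamma(D+1)}$. Lemma 2 gives $\rho_1\ge cs^2\gamma S\ge cS^{2/3}/\ln^2S$, again contrary to the assumption.
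- If $\gamma\le\frac1{6(D+1)}$, multiply the bounds of Lemmas 1 and 2. This gives $\rho_1^2\ge cS\ln\frac S{2\rho_1}\ge cS\ln S$, which is (5).

Now return to the full game. If $T/K$ is below a sufficiently large absolute constant, Lemma 4 with $B=1$ suffices. Otherwise put $B=\lfloor\Lambda\rfloor$.

If at least half of the steps have $D_t\ge B-1$, apply Lemma 4. If not, delete those steps. At least $T/2$ steps remain, with delays at most $D=B-1$. For $S=\lfloor T/(4K)\rfloor$ we have $D+1\le2\ln S$ and $K(S+D)\le T/2$. Concatenation and (5) give
$$\rho_K\ge cK\sqrt{S\ln S}\ge c\sqrt{KT\Lambda}.\qquad∎$$

### 5.2. Bound for Delayed Fixed Share

We keep the notation of Subsection 5.1. The sequence $x$ is itself a Fixed Share chain on $\{\pm1\}$. We allow $x_1$ to have any law, so that the class of priors is preserved under concatenation. The argument adapts the alternating and constant loss sequences of [12].

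**Lemma 5.** *If $D_t\equiv B-1$ and $T\ge16B$, then $\rho_0\ge T\tanh(\gamma B)/336$.*

*Proof.* For $t>B$, let $Q_t$ be the probability of a redraw at one of the steps $t-B+1,\dots,t$. The losses of these steps are unavailable at step $t$. So, on any data, $1\mp a_t\ge2Q_t\,p_0(\mp1)$. Adding the regret bounds for $g\equiv1$ and $g\equiv-1$ gives $\sum_tQ_t\le\rho_0$.

Put $t_j=1+2Bj$ and $J=\lfloor T/(2B)\rfloor-2$. For $1\le j\le J$, let $q_j$ be the probability of a redraw in $(t_j,t_{j+1}]$. For every $0\le i<B$,
$$q_j\le Q_{t_j+i}+Q_{t_j+i+B}+Q_{t_j+i+2B}.$$
Averaging over $i$ and summing over $j$ gives $\sum_jq_j\le2\rho_0/B$.

Write $A_j=a_{t_j}$. For $1\le j\le J$, play $g_t=z_j:=-\operatorname{sign}A_j$ on $[t_j,t_j+B)$. Play zero at all other steps.

All decisions in $[t_j,t_j+B)$ use the same posterior $P_j$, namely the one given all the steps before $t_j$. Under $P_j$, the redraws after $t_j$ keep their prior law and are independent of $x_{t_j}$. Thus $|a_t-A_j|\le2q_j$ on this interval, and
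$$\rho_0\ge-\sum_ta_tg_t\ge B\sum_j(|A_j|-2q_j).$$
Consequently $\sum_j|A_j|\le5\rho_0/B$.

Suppose that $|A_j|\le1/2$ and $q_j\le1/2$. The event that $x_{t_j}=z_j$ and there is no redraw in $(t_j,t_{j+1}]$ has $P_j$-probability at least $1/8$. It also maximizes the likelihood of the new losses. So after these losses are observed, a redraw in that interval has probability at most $8q_j$.

Given no redraw, the new mean of $x_{t_{j+1}}$ is $\tanh(\operatorname{artanh}A_j+\gamma Bz_j)$. Since $\tanh$ is increasing and subadditive on $[0,\infty)$, this mean is at least $\tanh(\gamma B)-|A_j|$ in absolute value. Hence
$$|A_j|+|A_{j+1}|+16q_j\ge\tfrac12\tanh(\gamma B).$$
This inequality also holds trivially if $|A_j|>1/2$ or $q_j>1/2$. Summing over $j<J$ gives
$$42\rho_0/B\ge\tfrac12(J-1)\tanh(\gamma B).$$
It remains to note that $J-1\ge T/(4B)$. ∎

*Proof of Theorem 2.* If $T/(KB)$ is below a sufficiently large absolute constant, use Lemma 4. Otherwise take windows of length $S=\lfloor T/K\rfloor-D$, so that $S/B\ge T/(KB)-1$.

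Suppose that $\rho_1\le\sqrt{SB\ln(S/B)}$ in a window. Since $S/B$ is large, Lemma 5 forces $\gamma B\le1$ and then gives $\rho_1\ge c\gamma BS$. Multiplying by the bound of Lemma 1, we get
$$\rho_1^2\ge cSB\ln\frac S{2\rho_1}\ge cSB\ln(S/B).$$
So $\rho_1\ge c\sqrt{SB\ln(S/B)}$ in every window, and concatenation finishes the proof. ∎

### 5.3. Bound for the Ladder Prior

As in [1], we compare the delayed run with the non-delayed run on the same losses. The transition probabilities telescope:
$$P(k_1,\dots,k_t)=\frac{e^{-k_t^2}}{Z_0}\prod_{\tau<t}\frac{\kappa(k_{\tau+1}-k_\tau)}{Z(k_\tau)},\qquad Z_0=\sum_ke^{-k^2}<2.\tag{6}$$
Write $Z(k)=1+z(k)$. Then $z(k)\le2\beta e^{2M-1}\le K/T$. We assume that $\eta\le1$.

**Step 1. The non-delayed run**

Take $u\in\{\pm1\}^T$ with at most $K$ switches. Start from $k_1=Mu_1$, and at step $t$ move one unit towards $Mu_t$ unless already there. This path makes at most $2MK$ moves. At each step without a move it selects the expert of $u$ with certainty.

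By (6) and $M\le\Lambda$, minus the logarithm of its probability is at most
$$\ln2+M^2+K+2MK(2M+\Lambda-1)\le7MK\Lambda.$$
By (1) with zero delays, the regret of the non-delayed run is at most
$$2MK+\frac{7MK\Lambda}\eta+\frac{\eta T}8\le\frac{9MK\Lambda}\eta+\frac{\eta T}8.\tag{7}$$

**Step 2. Posterior covariances**

First we check that $1/Z$ is log-concave. For $0\le k<M$ we have $z(k)\le2\beta e^{2k-1}$ and $z(k+1)\ge\beta e^{2k+1}\ge3z(k)$. Since $z(k)\le1$,
$$Z(k-1)Z(k+1)\ge1+3z(k)\ge Z(k)^2.$$
Negative $k$ follow by symmetry.

Fix $t$ and any set $O\subseteq\{1,\dots,t-1\}$. The likelihood of step $\tau$ is proportional to $1+\lambda_\tau k_\tau/M$, where $\lambda_\tau=\tanh(\eta(l_\tau^2-l_\tau^1)/2)$. It is positive and affine in $k_\tau$, hence log-concave. By (6), the posterior given $O$ is proportional to
$$e^{-k_t^2}\prod_{\tau<t}f_\tau(k_\tau)\,\kappa(k_{\tau+1}-k_\tau)$$
with log-concave functions $f_\tau$.

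On $\{-M,\dots,M\}$ define $\psi_1=1$ and $\psi_{\tau+1}=(\psi_\tau f_\tau)*\kappa$. These functions are positive and log-concave. The law $\pi$ of $k_t$ is proportional to $\psi_t(k)e^{-k^2}$, so the second differences of $\ln\pi$ are at most $-2$. If $k^*$ is a mode, then $\pi(k^*\pm j)\le e^{-j(j-1)}$. Therefore
$$\operatorname{Var}k_t\le\mathbb E(k_t-k^*)^2\le1+2\sum_{j\ge2}j^2e^{-j(j-1)}<3.$$

Given $k_{\tau+1}=k$ and all later states, $k_\tau$ has a law proportional to $(\psi_\tau f_\tau)(i)\,\kappa(k-i)$. Applying Lemma 6 of the appendix at each backward step shows that $\mathbb E[k_\tau\mid k_t=k]$ is 1-Lipschitz in $k$. Hence, for all $\tau<t$,
$$|\operatorname{Cov}(k_\tau,k_t)|\le\operatorname{Var}k_t<3.$$

**Step 3. The cost of the delays**

Adding a step $\tau<t$ to $O$ changes the decision $a_t=\mathbb Ek_t/M$ by
$$\frac{\lambda_\tau\operatorname{Cov}(k_\tau,k_t)}{M^2(1+\lambda_\tau\mathbb Ek_\tau/M)}.$$
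Since $|\lambda_\tau|\le\eta/2\le1/2$, this is at most $3\eta/M^2$ in absolute value. The loss at step $t$ changes by at most half as much.

Step $\tau$ is missing from at most $D_\tau$ later decisions. Adding the missing steps one at a time and using (7), we obtain
$$R_K\le\frac{9MK\Lambda}\eta+\eta W,\qquad W=T\Big(1+\frac{2\overline D}{M^2}\Big).$$
Take $\eta=\min\{1,3\sqrt{MK\Lambda/W}\}$. Then $R_K\le6\sqrt{MK\Lambda W}$. When $\eta=1$, this follows from $R_K\le T\le W$.

Finally, take $M=\lfloor\min\{\Lambda,\sqrt{1+\overline D}\}\rfloor$. Then
$$M\Lambda W\le5T\Big(\overline D+\Lambda\sqrt{1+\overline D}\Big).$$
Since $6\sqrt5<14$, Theorem 3 follows. ∎

### 5.4. Bound for the Committee Prior

We assume that $\eta^2S\le\delta$. In particular, $\eta\le1/2$.

**Step 1. The non-delayed run**

Follow a comparator with unanimous committees. By (3), the first state of an epoch has probability at least $N^{-M}(N+1)^{-rM}$. Each switch within an epoch has probability $\beta^M$. The holding probabilities of an epoch have product at least $1-\delta$.

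Since $\ln S\le r$, we have $\ln(1/\beta)\le Cr\ln N$. By (1), the regret of the non-delayed run is at most
$$CKNr^2\ln N/\eta+\eta T/8.$$

**Step 2. Posterior covariances**

Earlier epochs do not affect the current decision, so consider one epoch and renumber its steps from 1. Fix $\tau<t$ and $O\subseteq\{1,\dots,t-1\}\setminus\{\tau\}$. Put $\boldsymbol\theta_i=\boldsymbol k(s_i)/M$.

Let $\mu$ be the posterior of $(s_1,\dots,s_t)$ given $O$. We compare it with the distribution
$$\nu\ \propto\ h(s_t)\prod_{i<t}\beta^{d(s_i,s_{i+1})}\prod_{i\in O}e^{-\eta\langle\boldsymbol\theta_i,\boldsymbol l_i\rangle}.$$
The weights of $\mu$ differ from these in two ways. They contain the holding probabilities, whose product lies in $[1-\delta,1]$. They also contain $\langle\boldsymbol\theta_i,e^{-\eta\boldsymbol l_i}\rangle$ in place of $e^{-\eta\langle\boldsymbol\theta_i,\boldsymbol l_i\rangle}$. By the Jensen and Hoeffding inequalities, these replacements give a total factor in $[1,e^{\eta^2S/8}]$. Thus $|\mu/\nu-1|\le C\delta$ everywhere.

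Apart from $h(s_t)$, the weight defining $\nu$ factorizes over the $M$ members, with the same factor for each. This has two consequences.

- The counts $\boldsymbol k(s_t)$ have a law of the form in Lemma 7. So $\operatorname{Var}_\nu\langle\boldsymbol\theta_t,\boldsymbol v\rangle\le CN/M^2$ for all $\boldsymbol v\in[0,1]^N$.
- Given $s_t$, the histories of the members are independent, and the law of each depends only on its own endpoint.

Put $X=\langle\boldsymbol\theta_t,\boldsymbol l_t\rangle$ and $Y=\langle\boldsymbol\theta_\tau,\boldsymbol y\rangle$, where $\boldsymbol y=(1-e^{-\eta\boldsymbol l_\tau})/\eta\in[0,1]^N$. By the second consequence, $\mathbb E_\nu[Y\mid s_t]=\langle\boldsymbol\theta_t,\boldsymbol v\rangle$ for some $\boldsymbol v\in[0,1]^N$, and $\operatorname{Var}_\nu(Y\mid s_t)\le1/M$. Together with the first, this gives
$$|\operatorname{Cov}_\nu(X,Y)|\le\frac{CN}{M^2},\qquad\operatorname{Var}_\nu X\le\frac{CN}{M^2},\qquad\operatorname{Var}_\nu Y\le\frac CM.$$
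Write the covariance as $\frac12\mathbb E(X-X')(Y-Y')$, with an independent copy $(X',Y')$. The density bound and the Cauchy–Schwarz inequality yield
$$|\operatorname{Cov}_\mu(X,Y)|\le\frac{CN}{M^2}+C\delta\sqrt{\frac N{M^3}}\le\frac C{Nr^2}.$$

**Step 3. The cost of the delays**

The likelihood of step $\tau$ is $1-\eta Y\ge1/2$. So adding $\tau$ to $O$ changes the loss $\mathbb E_\mu X$ by at most $2\eta|\operatorname{Cov}_\mu(X,Y)|$. Summing over all missing steps as before,
$$R_K\le C\Big(\frac{KNr^2\ln N}\eta+\eta T+\frac{\eta T\overline D}{Nr^2}\Big).$$
The choice
$$\eta=\min\Big\{\sqrt{\delta/S},\ Nr^2\sqrt{K\ln N/(T\overline D)}\Big\}$$
proves Theorem 4. ∎

## 6. Discussion

Take two experts and a constant delay $D$, and suppose that $B=D+1\le\sqrt{T/K}$. The table gives the order of $R_K^2/(KT)$.

| | $B=O(1)$ | general $B$ | $B\ge\Lambda^2$ |
|---|---|---|---|
| Best algorithm | $1$ | $B$ | $B$ |
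| $\mathcal G$ with the best prior | $\Lambda$ | between $B+\Lambda$ and $B+\Lambda\sqrt B$ | $B$ |
| Best Delayed Fixed Share | $\Lambda$ | $B\Lambda$ | $B\Lambda$ |

The first row is known: it follows from replicated gradient descent [7, 9] and the block construction of Lemma 4. The second row combines Theorems 1 and 3 with Lemma 4. The third combines Theorem 2 with (2).

Thus no prior improves on Fixed Share by more than a constant when delays are bounded, while a good prior saves a factor $\sqrt\Lambda$ when they are long. In terms of (1), the term $\eta T$ is unavoidable for small learning rates (Lemma 2). The term $\eta\sum_tD_t$ can be divided by $M^2$, at the price of a factor $M$ in the cost of a switch.

## 7. Conclusion

We showed that no prior on sequences of experts, with any learning rate, removes the logarithm from the tracking regret of General Hedging. We also showed that this logarithm multiplies the delay for Fixed Share, and we constructed priors for which the two are separated.

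We did not determine the best regret of the family for intermediate delays. With two experts, our bounds differ there by a factor of at most $O(\Lambda^{1/4})$. The delay at which the family becomes minimax lies, in order, between $\Lambda$ and $\Lambda^2$.

Our lower bounds concern $\mathcal G$ as defined in [1], run on the given pool with one learning rate. They do not cover time-dependent rates, other observation models, or a pool enlarged to the whole simplex.

## Appendix A. Math Tools

The following two inequalities can be found in [15].

**Hoeffding's inequality.** If $X\in[0,1]$, then $\ln\mathbb Ee^{sX}\le s\mathbb EX+s^2/8$ for all real $s$.

**Khintchine's inequality.** For independent uniform signs $\varepsilon_j$ and real $v_j$, we have $\mathbb E|\sum v_j\varepsilon_j|\ge(\frac12\sum v_j^2)^{1/2}$.

A nonnegative function $f$ on $\mathbb Z$ is **log-concave** if its support is an interval and $f(k)^2\ge f(k-1)f(k+1)$ for all $k$. It is classical that products, convolutions and restrictions to intervals preserve this property. The next lemma is a special case of Efron's theorem [16].

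**Lemma 6.** *Let $U$ and $V$ be independent integer random variables with finitely supported log-concave laws. Suppose that $U+V$ takes both values $s$ and $s+1$ with positive probability. Then the corresponding conditional versions $U_s$ and $U_{s+1}$ of $U$ can be coupled so that $0\le U_{s+1}-U_s\le1$.*

*Proof.* Let $v$ be the law of $V$. The likelihood ratio of $U_{s+1}$ to $U_s$ at $i$ is proportional to $v(s+1-i)/v(s-i)$, which is nondecreasing in $i$. So $U_s$ is stochastically at most $U_{s+1}$. The same argument for $V$ shows that $U_{s+1}$ is stochastically at most $U_s+1$. The quantile coupling realizes both inequalities. ∎

**Lemma 7.** *Let $r\ge1$ be an integer, $M=Nr$ and $W_1,\dots,W_N>0$. Let $\boldsymbol k$ be a random vector of nonnegative integers with sum $M$, whose law is proportional to*
$$\prod_n\phi_n(k^n),\qquad\phi_n(k)=\frac{W_n^k}{k!\,((k+r)!)^r}.$$
*Then $\operatorname{Var}\langle\boldsymbol k,\boldsymbol v\rangle\le CN$ for every $\boldsymbol v\in[0,1]^N$.*

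*Proof.* Each $\phi_n$ is log-concave on $\{0,\dots,M\}$. For $n'\ne n$, apply Lemma 6 to $\phi_{n'}$ and the convolution of the other $N-2$ functions. It shows that $\mathbb E[k^{n'}\mid k^n]$ is nonincreasing in $k^n$. So distinct coordinates have nonpositive covariance, as in [17]. It remains to prove that $\sum_n\operatorname{Var}k^n\le CN$.

The law $\pi$ of $k^n$ is a positive log-concave function on $\{0,\dots,M\}$ times $((k+r)!)^{-r}$. Hence the second difference of $\ln\pi$ at $k$ is at most $-r/(k+r+1)$.

Let $k^*$ be a mode, and put $a=1+k^*/r$ and $w=\lceil5\sqrt a\rceil$. For $|k-k^*|<w$, the second difference is at most $-1/(a+w)$. Therefore
$$\pi(k^*\pm w)\le\pi(k^*)\exp\Big(-\frac{w(w-1)}{2(a+w)}\Big)\le\frac{\pi(k^*)}e.$$
By log-concavity, $\pi(k^*\pm(j+w))\le\pi(k^*\pm j)/e$ for all $j\ge0$. So $P(|k^n-k^*|\ge iw)\le2e^{-i}$ for all integers $i\ge0$, and $\mathbb E(k^n-k^*)^2\le Ca$.

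In particular $k^*\le\mathbb Ek^n+C\sqrt a$, which gives $a\le C(1+\mathbb Ek^n/r)$. Summing over $n$, we obtain
$$\sum_n\operatorname{Var}k^n\le C(N+M/r)\le CN.\qquad∎$$
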